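\documentclass[onecolumn, 10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{bm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\F}{\mathbb{F}}
\newcommand{\LM}{\mathrm{LM}}
\newcommand{\MAJ}{\mathrm{MAJ}}

\title{Thresholds of Polynomial Calculus Attacks for Goldreich's Generators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Linearization and Gr\"obner basis attacks on Goldreich's generator are modeled by polynomial calculus.
For a binary predicate of rational degree $\rho$, they break a randomly generated generator with $n$ inputs and $n^s$ outputs when $s>\rho$, while the known general lower bound method stops near $s=\rho/2$.
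We prove that polynomial calculus needs degree $n^{\Omega(1)}$ whenever $1<s<\rho-1$.
For the majority predicate, the exponent $\rho-1$ is exact.
The lower bound holds over every field, extends to alphabets of size $q$ with the exponent $(\rho-1)/(q-1)$, and has a version in which $u(n)$ input variables are known.

We combine it with a bound on linear tests proved here and a known bound on sum-of-squares.
If a binary predicate is $(r-1)$-wise but not $r$-wise independent, $r\ge3$, then all three types of attacks fail for $1<s<\min\{r/2,\rho-1\}$, and the generator is insecure for $s>\min\{r/2,\rho\}$.
For suitable predicates on $k$ variables the first exponent is $k/3-o(k)$, which is asymptotically optimal.
With quaternary inputs, one-bit outputs and odd $k\ge5$, polynomial calculus over $\F_2$ and sum-of-squares both fail for $1<s<(k-1)/2$.
\end{abstract}

\section{Introduction}
Goldreich's generator computes each of its $m$ outputs by applying a predicate to $k$ of its $n$ inputs, where $k$ is a constant~\cite{goldreich}.
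It is the standard candidate for a pseudorandom generator in $\mathsf{NC}^0$ with polynomial stretch.
The basic question is how large the exponent $s$ in $m=n^s$ can be for a given predicate, and how large it can be for the best predicate.

Two kinds of attacks limit the exponent.
The first exploits correlation with a parity of $r$ variables and succeeds for $s>r/2$~\cite{mst,ow}.
This side is well understood: for $(r-1)$-wise independent predicates, the sum-of-squares (SoS) hierarchy fails for $s<r/2$~\cite{kmow}.
The second kind is algebraic.
A predicate of degree $d$ over $\F_2$ is broken by linearization for $s>d$.
Since independence and degree cannot both be large, O'Donnell and Witmer proposed $\frac12\lfloor\frac23k\rfloor$ as the optimal exponent~\cite{ow}.
Mori, Koshiba, Watanabe and Yamamoto~\cite{mkwy} observed that this conflict need not arise over larger alphabets.
They also showed that, with $u(n)$ known inputs, the basic linear programming (LP) relaxation has its threshold at the order $m=n^{r-1}/u(n)^{r-2}$ for local functions whose inverse images are MDS codes.

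The algebraic side has been understood only up to a constant factor in the exponent.
Applebaum and Lovett~\cite{al} modeled algebraic attacks by polynomial calculus (PC)~\cite{cei}.
They showed that the relevant parameter is the rational degree $\rho$, also called the algebraic immunity, and that $\rho=\Theta(s)$ is necessary and sufficient.
The general method for such lower bounds is due to Alekhnovich and Razborov~\cite{ar}; see also~\cite{razborov,mn}.
It removes constraints one at a time, so it needs every small set of constraints to have a member sharing fewer than $\rho$ variables with the others.
A random graph with $n^s$ constraints has small sets in which every member shares about $2s$ variables.
Hence the method stops near $s=\rho/2$.

The main result of this work is a PC degree lower bound for all $1<s<\rho-1$ and all predicates.
It locates the threshold exponent of PC in the interval $[\rho-1,\rho]$, and majority attains the lower end.
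With $u(n)$ known inputs, the bound holds up to the order $n^{\rho-1}/u(n)^{\rho-2}$, which is the formula of~\cite{mkwy} with $\rho$ in place of $r$.
The proof removes all constraints at once.
Hall's theorem divides the variables among the constraints, and each constraint supplies a polynomial which is supported on its solutions and whose leading monomial is its own share.
The product of these polynomials replaces the step-by-step removal, so that ordinary expansion suffices.
Matchings of this kind are classical for clauses~\cite{cs}, where one variable can satisfy a constraint by itself.
The point here is that they work for arbitrary constraints.

Two further arguments show what this means for the generator.
We prove that independence and rational degree also control linear tests, and we construct predicates for which both parameters are large.
Together these give the exponent $k/3-o(k)$ against linear tests, SoS and PC simultaneously.
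Finally, a quaternary input alphabet raises the exponent against SoS and PC to $(k-1)/2$.
All of the lower bounds concern these classes of attacks; we do not prove pseudorandomness against arbitrary efficient algorithms.

\section{Goldreich's generators, rational degree and polynomial calculus}
\subsection{Goldreich's generator}
Let $\Sigma$ be an alphabet of size $q\ge2$, and let $\mathcal{Y}$ be a finite set with $|\mathcal{Y}|\ge2$.
For each $a\in[m]$ we are given a surjective local function $f_a\colon\Sigma^k\to\mathcal{Y}$ and a $k$-tuple $\partial a$ of distinct indices from $[n]$.
The generator is $g(\bm{x}):=(f_a(\bm{x}_{\partial a}))_{a\in[m]}$.
Given $\bm{y}\in\mathcal{Y}^m$, the equation $f_a(\bm{x}_{\partial a})=y_a$ is called the constraint $a$.
For $J\subseteq[m]$, let $\partial J$ be the set of indices occurring in the constraints of $J$.
The generator is \emph{binary} if $\Sigma=\mathcal{Y}=\{0,1\}$.

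\begin{definition}[Independence and bias]
A local function is \emph{$(r-1)$-wise independent} if its value on a uniform input remains uniform after any $r-1$ inputs are fixed.
The \emph{bias} of a binary generator is the maximum of $|\mathbb{E}_{\bm{x}}(-1)^{\sum_{a\in J}f_a(\bm{x}_{\partial a})}|$ over nonempty $J\subseteq[m]$.
\end{definition}

\subsection{Rational degree}
Fix a field $\F$ and regard $\Sigma$ as a subset of $\F$.
A monomial is \emph{reduced} if each of its exponents is at most $q-1$.
Every function $\Sigma^n\to\F$ is a unique linear combination of reduced monomials, and its degree refers to this representation.

\begin{definition}[Rational degree]
The \emph{rational degree} of $f\colon\Sigma^k\to\mathcal{Y}$ over $\F$ is the least degree of a nonzero function $\Sigma^k\to\F$ which vanishes on $f^{-1}(y)$ for some $y\in\mathcal{Y}$.
For binary predicates the field is $\F_2$ unless stated otherwise.
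\end{definition}

\begin{example}\label{ex:maj}
The majority $\MAJ$ of $2\rho-1$ bits has rational degree $\rho$.
Indeed, a product of $\rho$ variables vanishes on $\MAJ^{-1}(0)$.
Conversely, let $p\ne0$ have degree less than $\rho$, and set all variables outside one of its monomials of maximum degree to $y$.
This forces the majority to be $y$ and leaves $p$ nonzero.
\end{example}

\subsection{Polynomial calculus}
Suppose that the attacker knows $\bm{y}$ and the values $z_i$ of the variables in a set $U\subseteq[n]$.
The \emph{axioms} are the functions $x_i-z_i$ for $i\in U$ and, for each $a$, all functions of $\bm{x}_{\partial a}$ which vanish on the solutions of the constraint $a$.

\begin{definition}[Polynomial calculus~\cite{cei}]
Let $W_D$ be the smallest linear space of functions $\Sigma^n\to\F$ which contains all axioms of degree at most $D$ and contains $x_ip$ whenever $p\in W_D$ and $\deg p<D$.
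PC of degree $D$ \emph{refutes} the system if $1\in W_D$.
It \emph{fixes} $x_i$ if $x_i-z\in W_D$ for some $z\in\F$.
\end{definition}

Over a finite field, $W_D$ can be computed in time $\mathrm{poly}(m,n^D)$~\cite{cei}.
It contains everything obtained by linearization or by a Gr\"obner basis computation which stays within degree $D$.

\section{Randomly generated Goldreich's generator and main results}
In the randomly generated generator, the local functions are fixed and the tuples $\partial a$ are independent and uniform.
The parameters $k$, $q$ and $s$ are constants, and ``with high probability'' refers to the choice of the tuples as $n\to\infty$.
The following two results are known.

\begin{lemma}[\cite{mst,ow}]\label{lem:corr}
Suppose that all local functions equal a binary predicate which is not $r$-wise independent, $r\ge3$.
If $m\ge n^s$ and $s>r/2$, then with high probability a polynomial-time algorithm distinguishes the output from a uniform string.
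\end{lemma}

\begin{lemma}[\cite{kmow}]\label{lem:sos}
Suppose that all local functions are $(r-1)$-wise independent, $r\ge3$, over any alphabet.
If $m\le n^s$ and $s<r/2$, then with high probability, for every $\bm{y}$, refuting $g(\bm{x})=\bm{y}$ in SoS requires degree $n^{\Omega(1)}$.
\end{lemma}

Our main theorem is the algebraic counterpart of Lemma~\ref{lem:sos}.

\begin{theorem}\label{thm:main}
Suppose that all local functions have rational degree at least $\rho$ over $\F$, and that $\lambda:=\frac{\rho-1}{q-1}>1$.
There is a constant $\mu_0=\mu_0(k)>0$ such that the following hold for every integer-valued $u=u(n)\in\omega(1)\cap o(n)$ and
\begin{equation*}
m\le\mu_0\frac{n^{\lambda}}{u^{\lambda-1}},\qquad D:=\left\lfloor\frac{u}{k\ln(n/u)}\right\rfloor .
\end{equation*}
\begin{enumerate}
\item[(a)] With high probability, for every $\bm{y}$, PC of degree $D$ with no known variables neither refutes $g(\bm{x})=\bm{y}$ nor fixes any variable.
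\item[(b)] For large $n$, with probability at least $1-2e^{-u/k}$, for every $\bm{x}^*\in\Sigma^n$, PC of degree $D$ for $g(\bm{x})=g(\bm{x}^*)$ with $x_1^*,\dotsc,x_u^*$ known fixes at most $u$ other variables.
\end{enumerate}
\end{theorem}

For $m\le n^s$ with $1<s<\lambda$, part (a) gives the degree bound $\Omega(n^{(\lambda-s)/(\lambda-1)}/\log n)$.
In the binary case $\lambda=\rho-1$, and the next theorem shows that little room is left.
Its first part is the attack of~\cite{al}, for which we include a short proof.

\begin{theorem}\label{thm:upper}
Suppose that all local functions equal a binary predicate $P$ of rational degree $\rho$, and let $\bm{y}$ be uniform.
\begin{enumerate}
\item[(a)] If $m=\omega(n^\rho)$, then PC of degree $2k^2+1$ refutes $g(\bm{x})=\bm{y}$ with probability $1-o(1)$.
\item[(b)] Let $P$ be the majority of $2\rho-1$ bits, $\rho\ge3$, and let $u\in\omega(1)\cap o(n)$.
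If $m\ge Cn^{\rho-1}/u^{\rho-2}$ for a sufficiently large constant $C$, then PC of degree $O(u)$ refutes $g(\bm{x})=\bm{y}$ with probability $1-o(1)$.
\end{enumerate}
\end{theorem}

Thus, for majority, the degree in Theorem~\ref{thm:main}(a) is optimal up to the logarithmic factor.
The same two parameters $r$ and $\rho$ control linear tests.

\begin{theorem}\label{thm:bias}
Suppose that all local functions are binary, $(r-1)$-wise independent and of rational degree at least $\rho$.
If $m\le n^s$ and $1<s<\min\{r/2,\rho-1/2\}$, then with high probability the bias is at most $\exp(-n^{\Omega(1)})$.
\end{theorem}

Lemmas~\ref{lem:corr} and~\ref{lem:sos} and Theorems~\ref{thm:main}--\ref{thm:bias} give the following statement.

\begin{corollary}\label{cor:all}
Let all local functions equal a binary predicate of rational degree $\rho$ which is $(r-1)$-wise but not $r$-wise independent, $r\ge3$, and let $m=\lfloor n^s\rfloor$.
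With high probability the following hold.
\begin{enumerate}
\item[(a)] If $1<s<\min\{r/2,\rho-1\}$, then the bias is at most $\exp(-n^{\Omega(1)})$, and for every $\bm{y}$ both SoS and PC over $\F_2$ need degree $n^{\Omega(1)}$ to refute $g(\bm{x})=\bm{y}$.
\item[(b)] If $s>\min\{r/2,\rho\}$, then the output can be distinguished from a uniform string in polynomial time.
\end{enumerate}
\end{corollary}

The two exponents coincide when $\rho\ge r/2+1$.
For example, for $t\ge2$ the XOR-MAJ predicate $x_1+\dotsb+x_{2t-1}+\MAJ(x_{2t},\dotsc,x_{4t})$ of~\cite{al} has $r=2t$ and $\rho\ge t+1$, so its exponent is exactly $t=k/4$.
No binary predicate with $k\ge3$ has $\min\{r/2,\rho\}>k/3$.
This is because $\rho\le\deg P$, and $r\le k-\deg P$ when $\deg P\ge2$ by Siegenthaler's bound~\cite{siegenthaler}.
The limit $k/3$ can be approached.

\begin{theorem}\label{thm:pred}
For every sufficiently large $k$ there is a binary predicate on $k$ variables with
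$\min\{r/2,\rho-1\}\ge k/3-O(k^{3/4}\log^2k)$.
\end{theorem}

A larger input alphabet passes this limit, in agreement with the motivation given in~\cite{mkwy}.

\begin{theorem}\label{thm:four}
Let $k\ge5$ be odd, let the input symbols be pairs of bits $(v_i,w_i)$, and let every local function be $w_1+\dotsb+w_k+\MAJ(v_1,\dotsc,v_k)\in\F_2$.
If $m\le n^s$ and $1<s<(k-1)/2$, then with high probability, for every $\bm{y}$, both SoS and PC over $\F_2$ in the $2n$ bits need degree $n^{\Omega(1)}$ to refute $g(\bm{x})=\bm{y}$.
\end{theorem}

\section{Standard monomials, witnesses and expansion}
In this section we prove Theorems~\ref{thm:main} and~\ref{thm:four}.
Order the monomials by degree, and lexicographically within each degree.
Write $\LM(p)$ for the largest monomial of a nonzero function $p$.
Reducing a monomial only produces smaller monomials.
Therefore
\begin{equation}\label{eq:prod}
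\LM(pp')=\LM(p)\LM(p')\qquad\text{whenever the right-hand side is reduced.}
\end{equation}

\subsection{Witnesses}
\begin{definition}[Standard monomial]
A reduced monomial is \emph{standard} for a set $A\subseteq\Sigma^X$ if it is not the leading monomial of any function vanishing on $A$.
The \emph{complement} of a reduced monomial $t$ in the variables $X$ is $\bar t:=\prod_{i\in X}x_i^{q-1}/t$.
\end{definition}

The following duality is folklore; see~\cite{rm} for background on standard monomials.

\begin{lemma}\label{lem:dual}
A reduced monomial $t$ is standard for $A\subseteq\Sigma^X$ if and only if some function supported on $A$ has leading monomial $\bar t$.
\end{lemma}
\begin{proof}
If $p$ vanishes on $A$ and $h$ is supported on $A$, then $ph=0$.
By~\eqref{eq:prod} we cannot have both $\LM(p)=t$ and $\LM(h)=\bar t$.
A space of dimension $N$ has exactly $N$ leading monomials.
The spaces of such $p$ and of such $h$ have dimensions $q^{|X|}-|A|$ and $|A|$, which add up to the number of reduced monomials.
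Hence exactly one alternative holds for each $t$.
\end{proof}

Fix $\bm{y}$, $U$ and the known values.
Let $S(J)\subseteq\Sigma^n$ be the set of assignments which have the known values on $U$ and satisfy all constraints in $J$.
A \emph{witness} for the constraint $a$ is a nonzero function of $\bm{x}_{\partial a}$ supported on its solutions.

\begin{lemma}\label{lem:extend}
Let $t$ be standard for $S(J_0)$, and let $X\supseteq U\cup\partial J_0$.
Suppose that the constraints $a\in J$ have witnesses $h_a$ such that no $\LM(h_a)$ involves a variable of $X$ and $t\prod_{a\in J}\LM(h_a)$ is reduced.
Then $t$ is standard for $S(J_0\cup J)$.
\end{lemma}
\begin{proof}
We have $S(J_0)=A\times\Sigma^{[n]\setminus X}$ for some $A\subseteq\Sigma^X$.
Write $t=t_0t_1$, where $t_0$ is in the variables $X$ and $t_1$ is in the others.
The monomial $t_0$ is standard for $A$, since otherwise we could multiply by $t_1$ and contradict the assumption on $t$.
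By Lemma~\ref{lem:dual}, there is a function $h_0$ supported on $A$ whose leading monomial is the complement of $t_0$ in the variables $X$.
Let $t_2$ be the complement of $t_1\prod_a\LM(h_a)$ in the variables $[n]\setminus X$.
The function $t_2h_0\prod_ah_a$ is supported on $S(J_0\cup J)$, and by~\eqref{eq:prod} its leading monomial is the complement of $t$.
Apply Lemma~\ref{lem:dual} again.
\end{proof}

The witnesses themselves may depend on the variables in $X$ and may overlap arbitrarily.
Only their leading monomials have to fit together, and this is a matching problem.

\begin{lemma}\label{lem:hall}
Suppose that all local functions have rational degree at least $\rho$, and let $\lambda=(\rho-1)/(q-1)$.
If $|\partial J'\setminus X|\ge(k-\lambda)|J'|$ for all $J'\subseteq J$, then the constraints $a\in J$ have witnesses whose leading monomials avoid $X$ and have a reduced product.
If the inequality is strict for all nonempty $J'\subseteq J$, then for any given $i\notin X$ they can be chosen so that $x_i$ times this product is reduced.
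\end{lemma}
\begin{proof}
Place $q-1$ tokens on each variable outside $X$.
Each constraint asks for $c:=k(q-1)-(\rho-1)=(q-1)(k-\lambda)$ tokens from its own variables.
Hall's theorem shows that all requests can be met.
Under strict inequality, Hall's condition has a slack of at least one token, so we may first remove a token from $x_i$.

The tokens given to $a$ define a reduced monomial $t_a$ of degree $c$.
Its complement in the variables $\partial a$ has degree $\rho-1$.
No nonzero function of that degree vanishes on the solutions of $a$, so the complement is standard.
Lemma~\ref{lem:dual} gives a witness with leading monomial $t_a$.
\end{proof}

\subsection{Derivations on an expander}
Put $\varphi(J):=|\partial J\setminus U|-(k-\lambda)|J|$.
For integers $R\ge1$ and $D\ge0$, consider the condition
\begin{equation}\label{eq:exp}
\varphi(J)>D\qquad\text{for all $J$ with }R<|J|\le2R.
\end{equation}
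Call a function \emph{short} if it has degree at most $D$ and vanishes on $S(J)$ for some $J$ with $|J|\le R$.

\begin{lemma}\label{lem:short}
Under the rational degree assumption of Lemma~\ref{lem:hall} and condition~\eqref{eq:exp}, every nonzero element of $W_D$ has the same leading monomial as some short function.
\end{lemma}
\begin{proof}
We first show that a function $p\ne0$ of degree at most $D$ which vanishes on $S(J)$, $|J|\le2R$, is a sum of short functions with leading monomials at most $\LM(p)$.
Let $T$ be the set of variables of $t:=\LM(p)$, so that $|T|\le D$.
Choose $J_0\subseteq J$ minimizing
\begin{equation*}
|\partial J_0\setminus(U\cup T)|-(k-\lambda)|J_0|.
\end{equation*}
The minimum is at most zero.
Hence $\varphi(J_0)\le D$, and $|J_0|\le R$ by~\eqref{eq:exp}.
With $X:=U\cup T\cup\partial J_0$, minimality gives $|\partial J'\setminus X|\ge(k-\lambda)|J'|$ for all $J'\subseteq J\setminus J_0$.
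If $t$ were standard for $S(J_0)$, Lemmas~\ref{lem:extend} and~\ref{lem:hall} would make it standard for $S(J)$, which is false.
So some function with the same leading term as $p$ vanishes on $S(J_0)$, and this function is short.
Subtract it from $p$.
The difference still vanishes on $S(J)$ and has a smaller leading monomial or is zero, so we can repeat.

For each monomial $t$ which leads a short function, choose one such function $p_t$.
Let $W$ be the span of the $p_t$.
We claim that every short $p\ne0$ lies in $W$, by induction on $t=\LM(p)$.
Subtracting a multiple of $p_t$ cancels the leading term of $p$, and the difference vanishes on some $S(J)$ with $|J|\le2R$.
By the first paragraph the difference is a sum of short functions with leading monomials smaller than $t$.
This proves the claim.

Axioms of degree at most $D$ are short, so they lie in $W$.
The $p_t$ have distinct leading monomials.
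Hence an element of $W$ of degree less than $D$ is a combination of $p_t$ of degree less than $D$.
For these, $x_ip_t$ is short and lies in $W$.
Therefore $W_D\subseteq W$, and every nonzero element of $W$ has the leading monomial of some $p_t$.
\end{proof}

\subsection{The random graph}
\begin{lemma}\label{lem:random}
Let $1<\lambda<k$ and $\mu_0:=(e^3k2^k(4k)^k)^{-1}$.
Let $u$, $m$ and $D$ be as in Theorem~\ref{thm:main}, and put $R:=\lfloor u/k\rfloor$.
For large $n$, condition~\eqref{eq:exp} holds for $U=[u]$, and hence for $U=\emptyset$, with probability at least $1-2e^{-u/k}$.
Moreover, with high probability $|\partial J|>(k-\lambda)|J|$ for all nonempty $J$ with $|J|\le R$.
\end{lemma}
\begin{proof}
Expose the $kj$ indices of $j\le2R$ constraints one at a time.
Call an index a \emph{repeat} if it lies in $U$ or has appeared before.
Each index is a repeat with conditional probability at most $4u/n$.
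The event $\varphi(J)\le D$ means that there are at least $\lambda j-D$ repeats.
For $j>R$, the probability that this happens for some $J$ of size $j$ is at most
\begin{equation*}
\left[\frac{em}{j}\,2^k\left(\frac{4u}{n}\right)^{\lambda}\right]^j\left(\frac nu\right)^{D}\le e^{-2j}e^{u/k}.
\end{equation*}
Summing over $j>u/k$ proves the first statement.
For $U=\emptyset$, the conditional probability of a repeat is at most $2kj/n$.
The probability that some $J$ of size $j\le R$ has at least $\lambda j$ repeats is at most
\begin{equation}\label{eq:union}
\left[\frac{em}{j}\,2^k\left(\frac{2kj}{n}\right)^{\lambda}\right]^j .
\end{equation}
This is at most $e^{-2j}(j/u)^{\lambda-1}$, whose sum over $j$ is $O(u^{1-\lambda})=o(1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For (a), assume both conclusions of Lemma~\ref{lem:random}.
Apply Lemmas~\ref{lem:extend} and~\ref{lem:hall} with $J_0=\emptyset$ and $X=U=\emptyset$.
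They show that $1,x_1,\dotsc,x_n$ are standard for every $S(J)$ with $|J|\le R$.
By Lemma~\ref{lem:short}, none of these monomials leads an element of $W_D$.

For (b), assume~\eqref{eq:exp} with $U=[u]$.
Among the sets of size at most $2R$ which minimize $\varphi$, let $J_0$ be a largest one.
Since $\varphi(J_0)\le0$, we have $|J_0|\le R$.
Put $X:=U\cup\partial J_0$, and let $i\notin X$ and $|J|\le R$.
The set $S(J_0)$ contains $\bm{x}^*$ and puts no condition on $x_i$.
Hence $x_i$ is standard for it, because an affine function vanishing on $S(J_0)$ cannot involve $x_i$.
By the choice of $J_0$, every nonempty $J'\subseteq J\setminus J_0$ satisfies $|\partial J'\setminus X|>(k-\lambda)|J'|$.
So $x_i$ is standard for $S(J_0\cup J)$, and therefore for the larger set $S(J)$.
By Lemma~\ref{lem:short}, only variables in $X$ can be fixed, and $|X\setminus U|\le kR\le u$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:four}]
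The local function is $(k-1)$-wise independent, so Lemma~\ref{lem:sos} gives the SoS bound.
For PC, work with the $2n$ Boolean variables and make every $v_i$ larger than every $w_j$.
A set of indices now stands for both bits of each of its symbols.
The rational degree entered the proof of non-refutation only through the first statement of Lemma~\ref{lem:hall}.
It therefore suffices to prove that statement with $\lambda=(k-1)/2$.
Hall's theorem gives disjoint sets $O_a\subseteq\partial a\setminus X$ of size $(k+1)/2$.
Put
\begin{equation*}
h_a:=\prod_{i\in O_a}\Bigl(v_i+\sum_{j\in\partial a}w_j+y_a+1\Bigr).
\end{equation*}
If $h_a\ne0$, then a majority of the $v_i$, $i\in\partial a$, equal $y_a+\sum_jw_j$, so the constraint holds.
Also $\LM(h_a)=\prod_{i\in O_a}v_i$, as required.
\end{proof}

\begin{remark}
For a binary generator, Theorem~\ref{thm:main}(a) implies that no nonzero multilinear polynomial $Q$ of degree at most $D/k$ vanishes on the image of $g$.
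Otherwise, choose $\bm{y}$ with $Q(\bm{y})\ne0$.
Telescoping writes the constant $Q(\bm{y})-Q(g(\bm{x}))$ as a sum of multiples of the $f_a-y_a$ within degree $D$, which is a refutation.
This limits attacks which search for such polynomials, as in~\cite{unal}.
\end{remark}

\section{Refutations above the threshold}
\begin{proof}[Proof of Theorem~\ref{thm:upper}]
(a) Let $p\ne0$ have degree $\rho$ and vanish on $P^{-1}(b)$.
Let $L$ be the span of the axioms $p(\bm{x}_{\partial a})$ with $a\le m/2$ and $y_a=b$.
Let $\theta$ be the probability that $p(\bm{x}_\tau)\notin L$ for a fresh uniform tuple $\tau$.
When $L$ is built one constraint at a time, each step raises the dimension with probability at least $\mathbb{E}[\theta]/2$.
Since $\dim L\le(n+1)^\rho=o(m)$, we get $\mathbb{E}[\theta]=o(1)$.

From the other constraints take the first $k$ with output $0$ and the first $k$ with output $1$.
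With probability $1-o(1)$ they exist and are disjoint, and $p(\bm{x}_\tau)\in L$ for every tuple $\tau$ from the set $X$ of their $2k^2$ variables.
An assignment satisfying these $2k$ constraints has at least $k$ ones, since otherwise two constraints with different outputs both have all-zero inputs.
Likewise it has at least $k$ zeros.
So it has a tuple $\tau$ with $p(\bm{x}_\tau)\ne0$.
Thus, for every $\xi\in\{0,1\}^X$, some derived function of $\bm{x}_X$ is nonzero at $\xi$.
Multiplying it by the indicator of $\xi$ derives this indicator within degree $|X|+1$.
The indicators sum to $1$.

(b) We use the reduction to clauses of width two familiar from random CNF formulas~\cite{bkps}.
From the first half of the constraints, greedily select $2u$ disjoint ones, $u$ with each output.
This succee with probability $1-o(1)$.
Let $X$ be the set of their variables.
An assignment $\bm{x}$ satisfying them takes each value at least $u$ times on $X$, and takes some value $b$ at least $n/3$ times outside $X$.
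With probability $\Omega((u/n)^{\rho-2})$, a constraint from the second half has output $1-b$ and contains $\rho-2$ variables in $X$ and two outside $X$, all with value $b$.
It then supplies the axiom that these $\rho$ variables are not all equal to $b$.
For large $C$, a union bound shows that with probability $1-o(1)$ every such $\bm{x}$ violates an axiom of this form.

Hence every $\xi\in\{0,1\}^X$ either violates a selected constraint or leaves an unsatisfiable 2-CNF formula.
Such a formula has a resolution refutation of width two, and so a PC refutation of degree three.
Multiplying by the indicator of $\xi$ and summing over $\xi$ gives a refutation of degree $|X|+O(1)$.
\end{proof}

\section{Bias of linear tests}
In this section we prove Theorem~\ref{thm:bias}.
As in~\cite{mst,abr,al}, we fix a few variables until the tested polynomial has many disjoint monomials of maximum degree.
Near the threshold, monomials of different constraints can cancel.
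We follow the cancellations with a set function of the type introduced by Hrushovski~\cite{hrushovski}.
All polynomials here are over $\F_2$, and constants have degree zero.

Put $d:=\rho-1/2$ and $c:=k-d$.
Given a set $U$ of fixed variables and their values, let $F_J$ be the polynomial $\sum_{a\in J}f_a(\bm{x}_{\partial a})$ in the remaining, free, variables.
Define
\begin{equation*}
\delta(J)=\delta_U(J):=|\partial J\setminus U|-c|J|,\qquad
\sigma_J(a):=\delta(J\setminus\{a\})-\delta(\{a\}).
\end{equation*}
A free variable of $a\in J$ is \emph{private} if it occurs in no other constraint of $J$.

\subsection{Cancellations}
\begin{lemma}\label{lem:private}
For every $a\in J$, we have $\deg F_J\ge\min\{\delta(\{a\}),\,\delta(J)-\sigma_J(a)\}$.
\end{lemma}
\begin{proof}
Let $Z$ be the set of free variables of $a$ which are not private.
Then $\delta(J)-\sigma_J(a)=2\delta(\{a\})-|Z|$.
Suppose that $j:=\deg F_J$ is smaller than both quantities, and put $L:=\delta(\{a\})+1/2=\rho-|\partial a\cap U|$.
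By integrality, $j\le L-1$ and $j\le2L-2-|Z|$.
The polynomial $F_{\{a\}}$ has rational degree at least $L$, because a function vanishing on one of its level sets can be multiplied by the indicator of the fixed values.

Write $F_{\{a\}}=A(\bm{x}_Z)+B$, where $B$ collects the monomials with a private variable.
These survive in $F_J$, so $\deg B\le j$.
We now use the dimension count of~\cite{courtois}.
Since $(L-1-j)+(L-1)\ge|Z|$, the spaces of functions of $\bm{x}_Z$ of degree at most $L-1-j$ and at most $L-1$ have total dimension greater than $2^{|Z|}$.
Hence there is $p(\bm{x}_Z)\ne0$ with $\deg p\le L-1-j$ and $\deg(pA)\le L-1$.
Both $pF_{\{a\}}$ and $p(F_{\{a\}}+1)$ have degree at most $L-1$, and one of them is nonzero.
This contradicts the bound on the rational degree.
\end{proof}

Call $J$ a \emph{cluster} if $|J|=1$ or if both of the following hold.
\begin{enumerate}
\item[(i)] Every $a\in J$ has at most $c$ private variables.
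\item[(ii)] There are distinct $a,a'\in J$ with $\sigma_J(a)+\sigma_J(a')\le0$.
\end{enumerate}
Condition (i) says that $\delta(J)-\sigma_J(a)\le\delta(\{a\})$.
So Lemma~\ref{lem:private} gives
\begin{equation}\label{eq:cluster}
\deg F_J\ge\delta(J)-\sigma_J(a)\qquad\text{for every $a$ in a cluster $J$ with }|J|\ge2.
\end{equation}
By (ii), and by Lemma~\ref{lem:private} for singletons, every cluster satisfies $\deg F_J\ge\delta(J)$.
A cluster remains a cluster when a variable is added to $U$.
This is clear for (i).
For (ii), $\sigma_J(a)$ increases only if the variable is private to $a$, and then it increases by one while $\sigma_J(a')$ decreases by one.

\begin{lemma}\label{lem:merge}
Let $j\ge1$, and let $J_1,\dotsc,J_L$ be disjoint clusters with $\deg F_{J_i}\le j$.
Join two of them if their polynomials have a common monomial of degree $j$.
If the resulting graph is connected, then their union $J$ is a cluster and $\delta(J)\le j$.
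\end{lemma}
\begin{proof}
Assume $L\ge2$, and put $\xi_i:=j-\delta(J_i)\ge0$.
Adjacent clusters share at least $j$ free variables.
So adding $J_i$ along an edge of a spanning tree changes $\delta$ by at most $-\xi_i$.
In particular $\delta(J)\le j$.
Condition (i) is inherited by the members of clusters of size at least two.
A singleton $\{a\}$ shares at least $j\ge\delta(\{a\})$ free variables, so it satisfies (i) too.

Let $J_1$ and $J_2$ be leaves of the tree.
We claim that some $a\in J_1$ satisfies
\begin{equation}\label{eq:leaf}
\sigma_J(a)\le\xi_1-\sum_{i\ne1}\xi_i .
\end{equation}
If $J_1=\{a\}$, this follows from $\delta(J\setminus\{a\})\le j-\sum_{i\ne1}\xi_i$ and $\delta(\{a\})=j-\xi_1$.
Otherwise, the monomial joining $J_1$ to the tree lies in a constraint $b\in J_1$.
Name the pair in (ii) for $J_1$ so that $a\ne b$.
By~\eqref{eq:cluster}, $\sigma_{J_1}(a)\le-\sigma_{J_1}(a')\le\xi_1$.
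Adding the other clusters to $J_1\setminus\{a\}$ along the tree now gives~\eqref{eq:leaf}.
The right-hand side is at most $\xi_1-\xi_2$.
The same argument for $J_2$ gives a constraint with $\sigma_J\le\xi_2-\xi_1$, and (ii) follows.
\end{proof}

\subsection{Disjoint monomials}
\begin{proof}[Proof of Theorem~\ref{thm:bias}]
Choose $s<s'<\min\{r/2,d\}$ and $0<\beta<1-s/s'$.
Put $\eta:=d-s'$ and $R:=\lfloor n^\beta\rfloor$.
The bound~\eqref{eq:union}, with $s'$ in place of $\lambda$, shows that with high probability $|\partial J|\ge(k-s')|J|$ whenever $|J|\le2R$.
For these sets, $\delta_X(J)\ge\eta|J|-|X|$.
Induction on the number of sets then gives the following fact.
\begin{quote}
$(*)$ Let $|X|+k\le\eta R$.
If sets of size at most $R$ are added one at a time and every partial union has $\delta_X\le k$, then their union has size at most $(|X|+k)/\eta\le R$.
\end{quote}

Let $I\ne\emptyset$ be the tested set of outputs.
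Suppose first that $|I|\le R$.
At least $2|\partial I|-k|I|>(k-r)|I|$ variables occur in exactly one constraint of $I$.
So some constraint shares at most $r-1$ variables with the others, and the test has bias zero.

Now let $|I|>R$ and $N:=\lfloor\eta R/(3k^2)\rfloor$.
We run stages $j=k,k-1,\dotsc,1$.
At the start of stage $j$, the set $I$ is partitioned into clusters $J$ with $|J|\le R$ and $\deg F_J\le j$.
Initially $U=\emptyset$ and the clusters are singletons.
In stage $j$, take a maximal family of disjoint monomials of $F_I$ of degree $j$.
If it has at least $N$ members, stop.
Otherwise add its variables to $U$ and reveal their random values, after which $\deg F_I\le j-1$.
Then merge the connected components of the graph in Lemma~\ref{lem:merge}.
All occurrences of a monomial of degree $j$ lie in one component, so the new clusters have degree at most $j-1$.
Since always $|U|\le k^2N$, they have size at most $R$ by $(*)$.

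If stage $1$ were completed, all clusters would have $\delta\le0$.
As $\delta$ is subadditive on disjoint sets, $(*)$ would give $|I|\le R$.
Hence, for all revealed values, the process stops at some stage $j$ with disjoint monomials $M_1,\dotsc,M_N$.

Let $X$ be the set of their variables.
A cluster whose polynomial has a monomial of degree $j$ inside $X$ satisfies $\delta_{U\cup X}\le0$.
By $(*)$, such clusters contain $O(N)$ constraints in total.
So $F_I$ has $O(N)$ monomials of degree $j$ inside $X$.
Each of them, apart from the $M_i$, meets at least two of the $M_i$; join two of these by an edge.
This graph has an independent set of size $N'=\Omega(N)$.
Fix arbitrarily all variables outside the corresponding $N'$ monomials.
What remains is the sum of these monomials and a polynomial of degree less than $j$.

Divide the remaining variables into $j$ classes, each containing one variable of each monomial.
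Apply the Cauchy--Schwarz inequality once for each class, as in~\cite{bns}.
This removes all terms of degree less than $j$, and bounds the absolute bias by $(1-2^{1-j})^{N'/2^j}=\exp(-\Omega(n^\beta))$.
Averaging over the fixed values completes the proof.
\end{proof}

\section{Predicates with large rational degree and large independence}
The trade-off between $r$ and $\rho$ comes from~\cite{al} and was studied by Dupin, M\'eaux and Rossi~\cite{dmr}.
We give a self-contained construction which suffices for Theorem~\ref{thm:pred}.
It is a decision tree in which each block of answers selects the next block of variables.
The idea resembles random selection against an adversarial majority~\cite{gvz}.

\begin{lemma}\label{lem:tree}
For every large $\rho$ there is a decision tree of depth $d=\rho+O(\rho^{3/4}\log^2\rho)$ on $K$ variables, with $d+2\rho\le K\le d+2\rho+O(\rho^{3/4})$, which computes a function $h$ of rational degree at least $\rho$.
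\end{lemma}
\begin{proof}
Put $\gamma:=\rho^{-1/4}$, $j:=\lceil\log_2(8\rho)\rceil$, $b:=\lceil\gamma^{-1}\log_2^2\rho\rceil$ and $T:=\lceil\rho/(b-j)\rceil$.
Let $L$ be the least odd integer with $L\ge2b/\gamma^2$.
Set $d:=Tb+L$ and $K:=d+\lceil2\rho/(1-\gamma)\rceil$.
The tree has $T$ levels of inner nodes, each reading a block of $b$ unread variables.
They are followed by final nodes, each reading a block of $L$ unread variables and returning their majority.

\emph{Choice of the blocks.}
Consider an inner node with block $Y$, and let $\Omega$ be the set of variables still unread after it.
Each $\bm{z}\in\{0,1\}^Y$ selects a child with a block $Y_{\bm{z}}\subseteq\Omega$.
Call $\bm{z}$ \emph{good} for $A\subseteq\Omega$ if $|A\cap Y_{\bm{z}}|\le b-j$ for an inner child, or $|A\cap Y_{\bm{z}}|<L/2$ for a final child.
We require the following property.
\begin{quote}
For all $A\subseteq\Omega$ with $|A|\le\rho$ and all $B\subseteq Y$ with $|B|=b-j$, some assignment to $Y\setminus B$ has all of its completions good for $A$.
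\end{quote}
Choose the blocks $Y_{\bm{z}}$ independently and uniformly.
The density of $A$ in $\Omega$ is at most $(1-\gamma)/2$.
For inner children, a given assignment to $Y\setminus B$ fails with probability at most
\begin{equation*}
2^{b-j}\binom bj\left(\frac{1-\gamma}2\right)^{b-j}\le b^je^{-\gamma(b-j)}\le\frac12 .
\end{equation*}
For final children, Hoeffding's inequality gives the bound $2^{b-j}e^{-\gamma^2L/2}\le1/2$.
The $2^j\ge8\rho$ assignments fail independently, and there are at most $2^K\le2^{4\rho}$ pairs $(A,B)$.
So suitable blocks exist at every inner node.

\emph{Rational degree.}
Suppose that $p\ne0$ has degree less than $\rho$ and vanishes on a level set of $h$.
Call a node \emph{alive} if the restriction $p'$ of $p$ by the answers leading to it is nonzero.
If the node has block $Y$, write $p'=\sum_Ac_A(\bm{x}_Y)\bm{x}^A$, where $\bm{x}^A$ ranges over monomials disjoint from $Y$.
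Take a largest $A$ with $c_A\ne0$, and call $\deg p'-|A|$ the \emph{drop} of the node.
The degree of $c_A$ is at most the drop, and the restriction at each child has degree at most $|A|$.

Every alive inner node has an alive child.
Since $T(b-j)\ge\rho$, a path of alive nodes from the root contains an inner node with drop at most $b-j$.
At that node, choose $B\subseteq Y$ of size $b-j$ containing a monomial of $c_A$ of maximum degree.
Every assignment to $Y\setminus B$ leaves $c_A$ nonzero.
Hence there is a $\bm{z}$ which is good for $A$ and has $c_A(\bm{z})=1$.
At the selected child, $\bm{x}^A$ is a monomial of maximum degree.
So the child is alive and its drop is at most $|A\cap Y_{\bm{z}}|$.

Repeating this step, we reach an alive final node with drop less than $L/2$.
Its coefficient $c_A$ is a nonzero function of degree less than $L/2$ which vanishes on a level set of the majority.
This contradicts Example~\ref{ex:maj}.
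\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pred}]
Choose $\rho=k/3-O(k^{3/4}\log^2k)$ so that $K<k$ in Lemma~\ref{lem:tree}, and put
\begin{equation*}
P:=h(x_1,\dotsc,x_K)+x_1+\dotsb+x_k.
\end{equation*}
The real polynomial $(-1)^h$ has degree at most $d$.
So the Fourier coefficients of $(-1)^P$ lie on sets of size at least $k-d\ge2\rho$, and $P$ is $(2\rho-1)$-wise independent.

Suppose that $p_0+x_kp_1\ne0$ has degree less than $\rho$ and vanishes on a level set of $P$, where $p_0$ and $p_1$ do not involve $x_k$.
On this level set $x_k=h+\Lambda$ with $\Lambda$ affine.
Hence $p_1\ne0$ and $hp_1=p_0+\Lambda p_1$.
Both $hp_1$ and $(h+1)p_1$ have degree less than $\rho$, and one of them is nonzero.
Fixing $x_{K+1},\dotsc,x_{k-1}$ so that it stays nonzero contradicts Lemma~\ref{lem:tree}.
\end{proof}

\section{Conclusion and discussion}
For every binary predicate, the exponent at which PC of degree $n^{o(1)}$ starts to refute the randomly generated generator is at most $\rho$, and it is at least $\rho-1$ when $\rho\ge3$.
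Together with the independence $r$, this determines the exponent against linear tests, SoS and PC up to an additive one, and exactly when $\rho\ge r/2+1$.

Several questions remain.
Theorem~\ref{thm:main} says nothing about binary predicates with $\rho=2$, such as $x_1+x_2+x_3+x_4x_5$, and we have not shown that its exponent is tight for $q>2$.
It bounds the degree of derivations.
The size--degree relation of~\cite{ips} turns it into a bound of $\exp(n^{\Omega(1)})$ on the number of monomials only for $s<\rho/2$, and it would be interesting to extend this range.
Finally, Lemma~\ref{lem:short} uses nothing about the graph except expansion, whereas noisy parity problems are easy on some expanders~\cite{blrs,hs}.
A proof of security against general algorithms may therefore have to use further properties of random graphs.

\end{document}
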